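\documentclass{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\xhdr}[1]{\vspace{1mm} \noindent{{\bf #1.}}}
\newcommand{\given}{{\,|\,}}
\newcommand{\Xcal}{\mathcal{X}}

\begin{document}

\title{A Short Proof that Optimal Decision Making\\ Under Strategic Behavior is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
When a decision policy is public, the people subject to it may change their features to obtain a
favorable decision. Tsirtsis et al.\ showed, by a reduction from satisfiability, that this makes it
NP-hard to find a policy of maximum utility.
Our goal is to prove their theorem as simply as possible.
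To this end, we give a reduction from vertex cover with one feature value per vertex, one per edge,
and one more. Its analysis is a single count, which treats stochastic and deterministic policies alike.
Moreover, it shows that the problem remains hard for a uniform population, three possible outcomes
and a metric cost, however individuals break ties.
Finally, by a second argument of about the same length, we show that the optimal utility is NP-hard to
approximate within a factor $m^{1-\epsilon}$, where $m$ is the number of feature values, whereas a
threshold rule achieves a factor $m$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Lenders, employers and insurers who disclose how they decide also influence whom they decide about.
For example, a bank that accepts a modest credit profile gives weak applicants a target within their
reach. However, applicants who already have that profile then lose their reason to work toward an
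excellent one. The bank would therefore like to accept as few modest profiles as possible while leaving
one within reach of every weak applicant. This is a covering problem, and in this work we show that it
is enough to explain why optimal decision policies are hard to find.

The setting is due to Tsirtsis, Tabibian, Khajehnejad, Singla, Sch\"olkopf and
Gomez-Rodriguez~\cite{tsirtsis2019optimal}, whose Theorem~1 states that utility maximization over
stochastic policies is NP-hard. Their reduction from Boolean satisfiability (SAT) is the only earlier
proof we know of\footnote{\scriptsize All references to the statements and proofs
in~\cite{tsirtsis2019optimal} are to the arXiv version.}.
Hardness is also known for strategic classification~\cite{hardt2016strategic, anagnostides2026complexity}
and for classification with partial verification~\cite{zhang2021automated}. In those models, however,
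the value of accepting an individual depends on her original features, whereas here it depends only on
the features she ends up with.
Other hardness results limit the number of counterfactual explanations~\cite{tsirtsis2020decisions} or
of false positives~\cite{ahmadi2022classification}, and there is no such budget here.

Our proof is most closely related to the reduction from vertex cover to unit-demand envy-free pricing
by Guruswami et al.~\cite{guruswami2005envy}, from which we borrow the accounting: a covered edge is
worth $1$, and a vertex is worth $1$ inside the cover and $2$ outside it. The idea that each accepted
target costs the decision maker one individual also appears in the coverage reduction of
Ahmadi et al.~\cite[Theorem~2]{ahmadi2022classification}. What we add is a way to realize this
accounting without prices or budgets, for arbitrary stochastic policies.
More specifically, we make the following contributions:
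\begin{itemize}[leftmargin=0.8cm]
\item[I.] We give a short proof of the hardness theorem of~\cite{tsirtsis2019optimal}, in a stronger
form (Theorem~\ref{thm:hardness}). The only external result it uses is the NP-completeness of vertex
cover~\cite{karp1972reducibility}.

\item[II.] As a supplement, we show that the best approximation factor achievable in polynomial time is
essentially the number of feature values, unless $\mathrm{P} = \mathrm{NP}$
(Theorem~\ref{thm:approximation} and Proposition~\ref{prop:threshold}). Here, we adapt a reduction
that Aouad et al.~\cite{aouad2018approximability} designed for assortment optimization.
\end{itemize}

\section{Policies, best responses, and utilities}
\label{sec:preliminaries}

We use the model of~\cite{tsirtsis2019optimal}. There is a set $\Xcal$ of $m$ feature values, which in
our reductions can be thought of as the values of a single discrete feature. A fraction $P(x)$ of the
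population starts at $x \in \Xcal$, and the \emph{outcome} of $x$ is the probability
$q(x) = P(y = 1 \given x)$ of a positive label, e.g., of repaying a loan. Moving from $x$ to $z$ costs
$c(x, z) \geq 0$, with $c(x, x) = 0$.

The decision maker publishes a policy $\pi : \Xcal \to [0, 1]$, where $\pi(z)$ is the probability of
accepting an individual who presents the value $z$. Then, an individual who starts at $x$ chooses a
\emph{best response} $r_{\pi}(x)$, i.e., a value that maximizes her \emph{payoff}:
\begin{equation} \label{eq:best-response}
r_{\pi}(x) \in \argmax_{z \in \Xcal} \, \big[ \pi(z) - c(x, z) \big].
\end{equation}
The model makes two assumptions: (i) $c(x, z) > 0$ whenever $z \neq x$ and $q(z) \geq q(x)$, and
(ii) ties in Eq.~\ref{eq:best-response} go to the highest outcome. In our reductions every move has a
positive cost, so (i) holds.

Each acceptance costs the decision maker a constant $\gamma \in (0, 1)$, and thus her utility is
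\begin{equation} \label{eq:utility}
u(\pi, \gamma) = \sum_{x \in \Xcal} P(x) \, \pi(r_{\pi}(x)) \, \big[ q(r_{\pi}(x)) - \gamma \big].
\end{equation}

\section{Problem Formulation and Hardness}
\label{sec:formulation}

Given $\gamma$ and the tables $P$, $q$ and $c$, all rational, the problem is to find a policy $\pi^{*}$
that maximizes Eq.~\ref{eq:utility} among all policies, stochastic ones included. The first sentence of
the following theorem is Theorem~1 of~\cite{tsirtsis2019optimal} and the second comes at no extra cost
(proven in Appendix~\ref{app:hardness}):
\begin{theorem} \label{thm:hardness}
It is NP-hard to find a decision policy of maximum utility. This holds for every fixed rational
$\gamma \in (0, 1)$ and every way of breaking ties, even if $P$ is uniform, $q$ takes three values and
$c$ is a metric with values in $\{0, 3/4, 3/2\}$.
\end{theorem}

The reduction is the bank example of Section~\ref{sec:introduction}. Given a graph, the edges are the
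weak profiles, the vertices are the modest ones, and an extra value $t$ is the excellent one. An edge
can afford to move to its endpoints and a vertex can afford to move to $t$:
\begin{equation*}
\underset{\text{worth } 0}{\boxed{\text{edge } e \vphantom{lg}}}
\;\; \overset{3/4}{\longleftrightarrow} \;\;
\underset{\text{worth } 1}{\boxed{\text{endpoint } v \text{ of } e \vphantom{lg}}}
\;\; \overset{3/4}{\longleftrightarrow} \;\;
\underset{\text{worth } 2}{\boxed{\; t \; \vphantom{lg}}}
\end{equation*}
Accepting a vertex attracts the individuals at its edges. However, it forfeits one unit, because the
individuals at that vertex no longer move to $t$.
For example, take a path with three vertices and two edges, and put one individual at each of the six
feature values. Accepting only $t$ earns $8$ units, accepting $t$ and all the vertices earns $7$, and
accepting $t$ and the middle vertex, which is the minimum vertex cover, earns $9$.

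\xhdr{Remarks on the original proof}
For a formula with $l$ variables and $s$ clauses, the reduction in~\cite{tsirtsis2019optimal} uses
$7l + s$ feature values of eight kinds, five groups of cost rules, and masses and outcomes scaled with
$s$ so that the variables outweigh the clauses. Its analysis requires the optimal policy to take values
in $\{0, 1\}$, and then compares cases to show that exactly one literal per variable is accepted.
These steps serve to make the optimal policy encode a truth assignment. We need none of them, since
\emph{every} policy gives a vertex cover whose size bounds its utility.
Moreover, for fixed $\gamma$, all numerators and denominators in our instances are $O(m)$, so the
problem is NP-hard in the strong sense.

\section{Approximation Under General Costs}
\label{sec:approximation}

In this section, we ask how close one can get to $u^{*} = \sup_{\pi} u(\pi, \gamma)$ in polynomial time.
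The proof of Theorem~\ref{thm:hardness} does not depend on anything here.

\xhdr{A lower bound}
A value that attracts someone at cost $3/4$ must be accepted with probability at least $3/4$. It then
keeps everyone who can reach it cheaply from paying $3/4$ to go elsewhere. This observation lets us
carry over to stochastic policies the independent set reduction of
Aouad et al.~\cite{aouad2018approximability}, in which masses and profits form opposite geometric
sequences (proven in Appendix~\ref{app:approximation}):
\begin{theorem} \label{thm:approximation}
Fix $\epsilon \in (0, 1)$ and a rational $\gamma \in (0, 1)$. Unless $\mathrm{P} = \mathrm{NP}$, no
polynomial time algorithm always finds a policy $\pi$ with $u(\pi, \gamma) \geq u^{*} / m^{1-\epsilon}$.
\end{theorem}
In contrast with Theorem~\ref{thm:hardness}, this result uses masses of exponentially different sizes.
Castiglioni et al.~\cite{castiglioni2021bayesian} prove a bound of the same kind for Bayesian contract
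design.

\xhdr{A nearly matching upper bound}
A \emph{threshold rule} sets $\pi(x) = 1$ if $q(x) \geq \theta$ and $\pi(x) = 0$ otherwise. There are at
most $m + 1$ such rules, so the best one, which serves as a baseline in the experiments
of~\cite{tsirtsis2019optimal}, can be found in polynomial time. It shows that the exponent in
Theorem~\ref{thm:approximation} cannot be improved (proven in Appendix~\ref{app:threshold}):
\begin{proposition} \label{prop:threshold}
In every instance, some threshold rule $\pi$ satisfies $u(\pi, \gamma) \geq u^{*} / m$.
\end{proposition}

\section{Conclusions}
\label{sec:conclusions}

We have traced the hardness of optimal decision making under strategic behavior to one trade-off:
accepting a feature value motivates the individuals below it and removes the motivation of those who
are already there. Three outcomes suffice for this trade-off to express vertex cover, and a variant with
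many outcomes rules out any worst-case guarantee substantially better than that of threshold rules.

Our reductions charge for moves to worse outcomes, so their costs are not outcome monotonic in the
sense of~\cite{tsirtsis2019optimal}. It would be interesting to determine the complexity of the problem
under such costs, as well as the best approximation factor for uniform populations.

\begin{thebibliography}{11}

\bibitem{ahmadi2022classification}
S.~Ahmadi, H.~Beyhaghi, A.~Blum, and K.~Naggita.
\newblock On classification of strategic agents who can both game and improve.
\newblock arXiv:2203.00124, 2022.

\bibitem{anagnostides2026complexity}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan.
\newblock On the computational complexity of performative prediction.
\newblock arXiv:2601.20180, 2026.

\bibitem{aouad2018approximability}
A.~Aouad, V.~Farias, R.~Levi, and D.~Segev.
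\newblock The approximability of assortment optimization under ranking preferences.
\newblock \emph{Operations Research}, 66(6):1661--1669, 2018.

\bibitem{castiglioni2021bayesian}
M.~Castiglioni, A.~Marchesi, and N.~Gatti.
\newblock Bayesian agency: Linear versus tractable contracts.
\newblock arXiv:2106.00319, 2021.

\bibitem{guruswami2005envy}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
\newblock On profit-maximizing envy-free pricing.
\newblock In \emph{Proceedings of the Sixteenth Annual ACM-SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem{hardt2016strategic}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
\newblock Strategic classification.
\newblock In \emph{Innovations in Theoretical Computer Science}, 2016. arXiv:1506.06980.

\bibitem{karp1972reducibility}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

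\bibitem{tsirtsis2020decisions}
S.~Tsirtsis and M.~Gomez-Rodriguez.
\newblock Decisions, counterfactual explanations and strategic behavior.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2002.04333.

\bibitem{tsirtsis2019optimal}
S.~Tsirtsis, B.~Tabibian, M.~Khajehnejad, A.~Singla, B.~Sch\"olkopf, and M.~Gomez-Rodriguez.
\newblock Optimal decision making under strategic behavior.
\newblock arXiv:1905.09239, 2019. Journal version in \emph{Management Science},
doi:10.1287/mnsc.2021.02567.

\bibitem{zhang2021automated}
H.~Zhang, Y.~Cheng, and V.~Conitzer.
\newblock Automated mechanism design for classification with partial verification.
\newblock arXiv:2104.05182, 2021.

\bibitem{zuckerman2007linear}
D.~Zuckerman.
\newblock Linear degree extractors and the inapproximability of max clique and chromatic number.
\newblock \emph{Theory of Computing}, 3:103--128, 2007.

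\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hardness}} \label{app:hardness}

A vertex cover of a graph $G = (V, E)$ is a set of vertices that contains an endpoint of every edge.
Given $G$ and $k$, it is NP-complete to decide whether there is one of size at most
$k$~\cite{karp1972reducibility}.

Given $G$, let $\Xcal = E \cup V \cup \{t\}$, where $t$ is a new element. Let $h$ equal $0$ on $E$,
$1$ on $V$ and $2$ at $t$, and set
\begin{equation*}
P(x) = \frac{1}{m}, \qquad q(x) = \gamma + \frac{1 - \gamma}{2} \, h(x).
\end{equation*}
\emph{Link} each vertex to $t$ and to the edges that contain it. A move along a link, in either
direction, costs $3/4$, and any other move costs $3/2$. This cost is a metric, since it is symmetric and
any two moves together cost at least $3/2$. By Eq.~\ref{eq:utility},
\begin{equation*}
U(\pi) := \frac{2m}{1 - \gamma} \, u(\pi, \gamma) = \sum_{x \in \Xcal} \pi(r_{\pi}(x)) \, h(r_{\pi}(x)).
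\end{equation*}
Let $K = |E| + 2|V| + 2$, and call a feature value $x$ \emph{open} if $\pi(x) \geq 3/4$. Under any policy:
\begin{itemize}[noitemsep,leftmargin=0.8cm]
\item[(a)] Individuals move only along links and only to open values, since any other move has a
negative payoff and staying does not.
\item[(b)] Individuals at an open value stay, since staying pays at least $3/4$ and moving pays at most
$1/4$.
\end{itemize}

\xhdr{From a cover to a policy}
Given a vertex cover $C$, let $\pi$ equal $1$ on $C \cup \{t\}$ and $0$ elsewhere. By (b), the
individuals at $C \cup \{t\}$ stay. All others are linked to an open value, so they prefer moving, which
pays $1/4$, to staying, which pays $0$. By (a), those at an edge move to an endpoint in $C$ and those at
$V \setminus C$ move to $t$. Hence,
\begin{equation} \label{eq:lower}
U(\pi) = |E| + |C| + 2 \, |V \setminus C| + 2 = K - |C|.
\end{equation}

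\xhdr{From a policy to a cover}
Given any policy $\pi$, let $S$ be the set of open vertices and $F$ the set of edges with no endpoint in
$S$. Adding to $S$ one endpoint of each edge in $F$ gives a vertex cover $C_{\pi}$.
In the sum $U(\pi)$, the term of an edge is at most $1$, since no edge is linked to $t$, and every other
term is at most $2$. These bounds add up to $K$. However, the individuals at $F$ stay by (a), so their
terms are $0$, and the individuals at $S$ stay by (b), so their terms are at most $1$. Hence,
\begin{equation} \label{eq:upper}
U(\pi) \leq K - |F| - |S| \leq K - |C_{\pi}|.
\end{equation}

By Eqs.~\ref{eq:lower} and~\ref{eq:upper}, the maximum of $U$ exists and equals $K - \tau$, where $\tau$
is the minimum size of a vertex cover, and $|C_{\pi^{*}}| = \tau$ for every optimal policy $\pi^{*}$.
The instance can be built from $G$, and $C_{\pi^{*}}$ from $\pi^{*}$, in polynomial time, so finding an
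optimal policy is NP-hard. \qed

\subsection{Proof of Theorem~\ref{thm:approximation}} \label{app:approximation}

Zuckerman~\cite{zuckerman2007linear} proved that, for every $\delta > 0$, it is NP-hard to approximate
the size of a largest clique in an $n$-vertex graph within a factor $n^{1 - \delta}$. By
complementation, the same holds for the size $\alpha$ of a largest independent set.

Given a graph with vertices $1, \ldots, n$, where $n \geq 2$, create two feature values $a_i$ and $b_i$
for each vertex $i$, so that $m = 2n$. With $Z = \sum_{i=1}^{n} n^{i}$, set
\begin{equation*}
P(a_i) = n^{i} / Z, \qquad P(b_i) = 0, \qquad q(a_i) = \gamma, \qquad
q(b_i) = \gamma + (1 - \gamma) \, n^{-i}.
\end{equation*}
These numbers have $O(n \log n)$ bits. Let $c(a_i, b_i) = 3/4$, let $c(a_i, b_j) = 1/4$ for every
neighbor $j > i$ of $i$, and let every other move cost $3/2$, which nobody pays.
In $U(\pi) := Z \, u(\pi, \gamma) / (1 - \gamma)$, the term of $a_i$ is $n^{i - j} \pi(b_j)$ if
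$r_{\pi}(a_i) = b_j$ and $0$ if $r_{\pi}(a_i) = a_i$, and the term of $b_i$ is $0$.

\xhdr{From an independent set to a policy}
Given an independent set $I$ of size $\alpha$, let $\pi$ equal $1$ on $\{b_i : i \in I\}$ and $0$
elsewhere. For $i \in I$, the only value with a positive payoff from $a_i$ is $b_i$, so the term of $a_i$
is $1$. No term is negative, and thus $U(\pi) \geq \alpha$.

\xhdr{From a policy to an independent set}
Given any policy $\pi$, let $I_{\pi} = \{ i : r_{\pi}(a_i) = b_i \}$. If $j \in I_{\pi}$, then
$\pi(b_j) \geq 3/4$. For any neighbor $i < j$ of $j$, the payoff from $a_i$ is then at least $1/2$ at
$b_j$ and at most $1/4$ at $b_i$, so $i \notin I_{\pi}$. Therefore, $I_{\pi}$ is independent. Moreover,
the term of $a_i$ is at most $1$ if $i \in I_{\pi}$ and at most $1/n$ otherwise, and thus
$U(\pi) \leq |I_{\pi}| + 1$.

Now, suppose that an algorithm finds a policy with $u(\pi, \gamma) \geq u^{*} / m^{1 - \epsilon}$ in
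polynomial time. Then $U(\pi) \geq \alpha / (2n)^{1 - \epsilon}$. Taking $I_{\pi}$, or a single vertex if
$I_{\pi}$ is empty, we obtain in polynomial time an independent set of size at least
\begin{equation*}
\frac{|I_{\pi}| + 1}{2} \geq \frac{\alpha}{2 (2n)^{1 - \epsilon}} \geq \frac{\alpha}{n^{1 - \epsilon/2}},
\end{equation*}
where the last inequality holds once $n^{\epsilon/2} \geq 4$. Smaller graphs can be solved by
enumeration, so Zuckerman's theorem with $\delta = \epsilon/2$ gives $\mathrm{P} = \mathrm{NP}$. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}} \label{app:threshold}

Among the pairs $(x, z)$ with $c(x, z) \leq 1$, including those with $x = z$, choose one that maximizes
$P(x) [q(z) - \gamma]$, and call the maximum $M$. Nobody pays a cost greater than $1$, so under any policy
each of the $m$ terms in Eq.~\ref{eq:utility} is at most $\max(M, 0)$. If $M \leq 0$, the threshold rule
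that rejects everyone is optimal, with utility $0$.

Otherwise, $u^{*} \leq mM$ and $q(z) > \gamma$. Let $\pi$ be the threshold rule with $\theta = q(z)$,
under which no term in Eq.~\ref{eq:utility} is negative. For an individual at $x$, the payoff of $z$ is
at least $0$, while every rejected value has a payoff of at most $0$ and a lower outcome than $z$. By
assumption~(ii), her best response is therefore an accepted value. Hence, the term of $x$ is at least
$M$, and $u(\pi, \gamma) \geq M \geq u^{*} / m$. \qed

\end{document}
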